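\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\CPB}{C_{\mathrm{PB}}}
\newcommand{\CRdet}{\operatorname{CR}_{\mathrm{det}}}

\title{A Deterministic $5$-Competitive Counter Algorithm for\\
Dynamic Mixture-of-Experts Serving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Dynamic Mixture-of-Experts Serving, an online algorithm repeatedly divides
$k$ replica GPUs among $m$ experts.  It pays for the latency of the slowest
expert and for the replicas it moves.  D'Ambrosio showed that the deterministic
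competitive ratio is bounded by an absolute constant, using a reduction to
positive-body chasing followed by a rounding theorem.  We give a short direct
proof with explicit constants.  For all $m,k\geq1$, a deterministic algorithm
with one counter per expert satisfies
\[
 \ALG\leq5\cdot\OPT+10k.
\]
This implies the earlier theorem, including its additive term.

The algorithm raises the counter of the slowest expert, moves a replica when a
counter gets one unit ahead of its expert's allocation, and clears all counters
when they sum to $k$.  The analysis is a phase argument of the kind used for
paging.  It needs no fractional relaxation, rounding theorem, potential
function, or outside result.  A variant with the same guarantee takes $O(mk)$
arithmetic operations per round.
\end{abstract}

\section{Introduction}

A Mixture-of-Experts (MoE) server can speed up a busy expert by giving it more
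GPUs, but every reassignment has a price and the busy experts keep changing.
Huang, Lou, and Xiao introduced an online model of this problem with $k$ spare
GPUs and gave a randomized $O(\sqrt{\log k})$-competitive
algorithm~\cite{HLX2026}.  Vergeres used balanced descent to obtain ratio $16$
for the fractional relaxation, and from it a randomized integral ratio of
$48$~\cite{Vergeres2026}; we rely on the account of that work
in~\cite{DAmbrosio2026}.

D'Ambrosio gave the first deterministic integral algorithm with a constant
ratio~\cite[Theorem~1]{DAmbrosio2026}.  Its guarantee is
\begin{equation}\label{eq:previous}
 \ALG\leq10\CPB\cdot\OPT+(5\CPB+8)k+16,
\end{equation}
where $\CPB$ is the competitive ratio of the positive-body chaser of
Bhattacharya, Buchbinder, Levin, and Saranurak~\cite{BBLS2023} for two-sparse
covering constraints and doubled packing constraints.  That proof approximates
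the latency by tangents, encodes each round as two positive bodies, runs the
chaser, projects its output back to the budget, and rounds the resulting
fractional path with a potential argument.

We work with integral allocations throughout and replace all five steps by one
observation.  Suppose that our latency is more than twice that of the offline
solution.  Then the offline solution gives our slowest expert at least twice as
many replicas as we would have there \emph{after adding one more}.  Against a
fixed offline allocation, at most $k/2$ replica positions can ever be wanted
for this reason, and we have room for $k$.  This is the situation of paging
against an adversary with half the cache, where flushing the cache whenever it
fills is already $2$-competitive~\cite{ST1985,KMRS1988}.

To use the observation, we record service cost as \emph{charge} on the counter
of the slowest expert, and we clear the counters after every $k$ units of
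charge.  If $W$ is the total charge, the proof consists of the two inequalities
\[
 \ALG\leq10W
 \qquad\text{and}\qquad
 W\leq\tfrac12\OPT+k.
\]

\paragraph{Contribution.}
The existence of a deterministic constant ratio is D'Ambrosio's theorem.  What
is new here is the elementary proof, together with the explicit ratio $5$ and a
polynomial-time implementation.  Counters, phases, and cost balancing are
established techniques, and Section~\ref{sec:related} identifies their sources.

\paragraph{Verification.}
Sections~\ref{sec:rule}--\ref{sec:composition} contain the entire proof of the
main theorem and invoke no cited result.  The proof is meant to be checked by
hand and has not been formalized.

\section{Model and main result}

There are $m\geq1$ experts and $k\geq1$ replicas.  An \emph{allocation} is an
element of
\[
 X_{m,k}=\Bigl\{x\in\Z_{\geq0}^m:\sum_{i=1}^m x_i=k\Bigr\},
\]
and an initial allocation $x_0$ is given.  In round $t=1,\ldots,T$, the
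algorithm learns a workload $r_t\in\R_{\geq0}^m$ and then selects
$x_t\in X_{m,k}$.  Its total cost is
\[
 \ALG=\sum_{t=1}^T\bigl(f_t(x_t)+\lVert x_t-x_{t-1}\rVert_1\bigr),
 \qquad
 f_t(x)=\max_{i\in[m]}\frac{r_{t,i}}{1+x_i}.
\]
The two terms are called \emph{service} and \emph{movement}, and an expert
attaining the maximum in $f_t(x)$ is a \emph{bottleneck}.  Let $\OPT$ be the
least cost of any sequence of allocations starting from $x_0$.  An algorithm is
\emph{causal} if $x_t$ depends only on $x_0,r_1,\ldots,r_t$.  Let $\CRdet(k)$
be the infimum of the $\Gamma$ for which deterministic causal algorithms
achieve $\ALG\leq\Gamma\cdot\OPT+A_{m,k}$ on all instances with $k$ replicas,
where $A_{m,k}$ depends only on $m$ and $k$.

\begin{theorem}[Deterministic $5$-competitive upper bound]\label{thm:main}
Let $m,k\geq1$ and $x_0\in X_{m,k}$.  The counter rule of
Section~\ref{sec:rule} is deterministic, causal, and integral, and on every
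finite sequence of nonnegative workloads its cost obeys
\[
 \ALG\leq5\cdot\OPT+10k.
\]
\end{theorem}

\paragraph{Interpretation and scope.}
As a competitive ratio, $\CPB$ is at least one: given the single covering
constraint $z\geq1$, a chaser starting at zero moves at least as far as the
optimum.  Hence $5\leq10\CPB$ and $10k\leq(5\CPB+8)k+16$, so
Theorem~\ref{thm:main} implies \eqref{eq:previous} term by term.  Also,
$\ALG\geq\OPT$ for every algorithm, and $\OPT$ can be arbitrarily large.
Therefore
\[
 \boxed{1\leq\CRdet(k)\leq5\quad\text{for all }k\geq1}.
\]

\section{The counter algorithm}\label{sec:rule}

The algorithm stores an allocation $x$, initially $x_0$, and real counters
$c_1,\ldots,c_m$, initially zero.  Both carry over from round to round.  A
further variable $p$ measures the charge issued in the current round.

\paragraph{Counter rule.}
When $r_t$ arrives, set $p:=0$.  While $8p<f_t(x)$, perform the following
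steps.
\begin{enumerate}
\item \emph{Charge.}  Let $i$ be a bottleneck of $x$.  Raise $p$ and $c_i$
continuously at the same rate until
\[
 8p=f_t(x),\qquad\text{or}\qquad c_i=1+x_i,
 \qquad\text{or}\qquad\sum_jc_j=k.
\]
\item \emph{Transfer.}  If $c_i=1+x_i$, move one replica to $i$ from an expert
$j$ with $x_j>c_j$.
\item \emph{Reset.}  If $\sum_jc_j=k$, set every counter to zero.
\end{enumerate}
When the loop ends, output $x_t:=x$.  Whenever there is a choice of $i$ or $j$,
take the smallest index.

\medskip
Let $W$ be the total charge, that is, the sum over all rounds of the final
value of $p$.  The resets cut the execution into \emph{phases}.  A phase may
span many rounds, and a round may contain many phases.  Every phase except the
last, which may be empty, receives charge exactly $k$.

\begin{lemma}[Online cost]\label{lem:online}
The counter rule is well defined, every round terminates, and $\ALG\leq10W$.
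\end{lemma}

\begin{proof}
We claim that at every test of the loop condition,
\begin{equation}\label{eq:invariant}
 x\in X_{m,k},\qquad 0\leq c_j<1+x_j\ \text{ for all }j,\qquad\sum_jc_j<k.
\end{equation}
This holds initially.  If it holds when an iteration begins, then Step~1 issues
a positive charge and ends with $\sum_jc_j\leq k=\sum_jx_j$.  If now
$c_i=1+x_i$, some other expert $j$ must have $x_j>c_j\geq0$, so the transfer is
possible.  After it, $c_i=x_i$ and $c_j<1+x_j$.  Step~3 then restores the last
part of \eqref{eq:invariant}.

Expert $i$ receives a replica only when $c_i$ has just risen to a positive
integer.  Within a phase, counters start at zero and never fall.  So at any
time the number of transfers is at most the charge issued so far, and the same
is true of the number of resets.  Round $t$ issues charge at most
$\max_ir_{t,i}/8$, so it has finitely many transfers and resets.  An iteration
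with neither ends with $8p=f_t(x)$ and stops the loop.  Thus the round
terminates.

At the end of round $t$ we have $f_t(x_t)\leq8p$, so total service is at most
$8W$.  There are at most $W$ transfers, so total movement is at most $2W$.
\end{proof}

\section{Comparison with an offline path}\label{sec:offline}

The next lemma is the observation from the introduction, stated for counters.

\begin{lemma}[Half allocation]\label{lem:half}
Let $y\in X_{m,k}$.  At any instant of round $t$ at which $c_i$ is being raised
and $p>f_t(y)/4$, we have $c_i\leq y_i/2$.
\end{lemma}

\begin{proof}
Throughout Step~1, expert $i$ is a bottleneck, $8p\leq f_t(x)$, and
$c_i\leq1+x_i$.  Hence
\[
 \frac{r_{t,i}}{1+x_i}=f_t(x)\geq8p>2f_t(y)\geq\frac{2r_{t,i}}{1+y_i}.
\]
This forces $r_{t,i}>0$ and $1+y_i>2(1+x_i)$.  Both sides of the last
inequality are integers, so $y_i\geq2(1+x_i)\geq2c_i$.
\end{proof}

\begin{lemma}[Total charge]\label{lem:charge}
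The total charge satisfies $W\leq\frac12\OPT+k$.
\end{lemma}

\begin{proof}
Let $y_0=x_0,y_1,\ldots,y_T$ be an optimal path, with total service $S$ and
total movement $M$.  Call the charge issued in round $t$ \emph{early} while
$p\leq f_t(y_t)/4$, and \emph{late} afterwards.  The early charge sums to at
most $S/4$.

Consider a phase that begins in round $a$ and ends in round $b$, taking $a=0$
for the first phase and $b=T$ for the last.  Put
$Y_i=\max_{a\leq t\leq b}y_{t,i}$.  By Lemma~\ref{lem:half}, expert $i$
receives late charge in this phase only while $c_i\in[0,Y_i/2]$.  Since $c_i$
never falls during the phase, that charge is at most $Y_i/2$.  Moreover, $Y_i$
is at most $y_{a,i}$ plus the increases of coordinate $i$ in rounds
$a+1,\ldots,b$.  All allocations have sum $k$, so increases make up exactly
half of the movement in each round.  The late charge of the phase is therefore
at most
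\begin{equation}\label{eq:phase}
 \frac12\sum_iY_i
 \leq\frac k2+\frac14\sum_{t=a+1}^b\lVert y_t-y_{t-1}\rVert_1.
\end{equation}

Each phase begins in the round in which its predecessor ends, so the ranges
$\{a+1,\ldots,b\}$ are disjoint.  There are at most $W/k+1$ phases.  Summing
\eqref{eq:phase} and adding the early charge gives
\[
 W\leq\frac S4+\frac M4+\frac k2\Bigl(\frac Wk+1\Bigr)
  =\frac{\OPT}4+\frac W2+\frac k2,
\]
which rearranges to the claim.
\end{proof}

\section{Composition}\label{sec:composition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rule makes no random choices and reads only $r_t$ and its stored state in
round $t$.  Its outputs lie in $X_{m,k}$ by \eqref{eq:invariant}.
Lemmas~\ref{lem:online} and~\ref{lem:charge} give
\[
 \ALG\leq10W\leq5\cdot\OPT+10k.\qedhere
\]
\end{proof}

\section{Efficient implementation}\label{sec:time}

This section is not needed for Theorem~\ref{thm:main}.  Step~1 can be carried
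out at once by adding
\begin{equation}\label{eq:step}
 \min\Bigl\{f_t(x)/8-p,\ \ 1+x_i-c_i,\ \ k-\sum_jc_j\Bigr\}
\end{equation}
to $p$ and $c_i$, so an iteration takes $O(m)$ operations.  A very large
workload causes many iterations, but such a round can be served separately.

\begin{proposition}[Running time]\label{prop:time}
A deterministic causal algorithm achieves $\ALG\leq5\cdot\OPT+10k$ with $O(mk)$
arithmetic operations and comparisons per round.
\end{proposition}

\begin{proof}
Let $\mu_t=\min_{y\in X_{m,k}}f_t(y)$.  To find a minimizer, start from $v=0$
and add a replica to a bottleneck of $v$, $k$ times.  To see that this works,
fix a minimizer $y$.  As long as $f_t(v)>\mu_t$, every bottleneck $i$ has
$v_i<y_i$, so the next addition preserves $v\leq y$.  Hence the process either
reaches value at most $\mu_t$, which further additions cannot increase, or ends
at $y$.

Call round $t$ \emph{heavy} if $\mu_t\geq k$.  In a heavy round, output a
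minimizer and leave the stored pair $(x,c)$ unchanged.  In all other rounds,
run the counter rule.  Any two allocations are within distance $2k$, so a heavy
round adds at most $\mu_t+4k\leq5\mu_t$ to the cost, including the trip from
$x$ and back.  Let $H$ be the sum of $\mu_t$ over heavy rounds.  Deleting those
rounds from an optimal path saves at least $H$ in service and does not increase
movement.  Theorem~\ref{thm:main}, applied to the remaining rounds, bounds the
total cost by $5(\OPT-H)+10k+5H=5\cdot\OPT+10k$.

Suppose that a round with $\mu_t<k$ had two consecutive resets.  Apply
Lemma~\ref{lem:half} with $y$ a minimizer of $f_t$.  The phase between the
resets receives charge at most $\mu_t/4+\sum_iy_i/2<k$, a contradiction.  The
round thus meets at most two phases, so it has at most $2k$ transfers and at
most $2k+2$ iterations.
\end{proof}

The stored numbers also stay short.  If all workloads are multiples of $1/D$
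for a positive integer $D$, induction on \eqref{eq:step} shows that $p$ and the
counters are multiples of $1/(8D\,(k+1)!)$.  In this variant they lie in
$[0,2k]$, so each needs $O(k\log(k+1)+\log D)$ bits, whatever the horizon.

\section{Relation to paging and open directions}\label{sec:related}

The closest work is~\cite{DAmbrosio2026}.  It already treats a factor two in
latency as a factor two in capacity, a smoothness property also exploited
in~\cite{HLX2026}.  In~\cite{DAmbrosio2026}, this pays for the resource
augmentation of the positive-body chaser.  Lemma~\ref{lem:half} applies the
same property directly to two integral allocations, after which only counting
remains.  One could also avoid the chaser by feeding Vergeres's fractional
path~\cite{Vergeres2026} to D'Ambrosio's rounding theorem.  That route still
needs both a fractional competitive analysis and a rounding analysis.  Here the
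counters only rise within a phase, so bounding movement amounts to counting the
integers they reach.

The parts of the counter rule have well-known precedents.  Comparison with a
smaller offline cache is due to Sleator and Tarjan~\cite{ST1985}.  Our phases
are modeled on flush-when-full and marking
algorithms~\cite{KMRS1988,FKLMSY1991}: one may regard $\lfloor c_i\rfloor$
replicas of expert $i$ as marked, and Step~2 always moves an unmarked one.
Accumulating service cost continuously within phases goes back to Borodin,
Linial, and Saks~\cite{BLS1992}.  Bienkowski et al.\ combine rent-or-buy
counters, flushing, and resource augmentation for tree
caching~\cite{BMPSS2017}.  Stopping a round when the effort spent is a fixed
fraction of the remaining service cost is the idea of online balanced
descent~\cite{CGW2018}, which Vergeres brought to this problem.  Finally, the
rounding schemes of~\cite{HLX2026,DAmbrosio2026} also take a replica away only
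when another expert needs it.

We do not know the exact value of $\sup_k\CRdet(k)$, and we do not claim that
$5$ is optimal.  It would also be interesting to know whether randomization
lowers the best constant, and whether ratio $5$ can be reached with a number of
operations per round polynomial in $m$ and $\log k$.

\end{document}
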